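# Eliciting Sensitive Information from Deniable Answers: When Three Questions Are Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple response technique of An and Liu (2020) estimates the prevalence $\delta$ of a binary sensitive trait from conditionally independent answers with unknown misreporting probabilities. We ask how precise it can be if no set of answers changes the odds of having the trait by more than a factor $\Lambda$. For $\Lambda\le27$, the smallest asymptotic variance of a regular estimator, over all fixed questionnaires and all such response probabilities, is exactly
$$\delta(1-\delta)+3w_*^{-2}+4w_*^{-3},\qquad w_*=\Lambda^{1/3}+\Lambda^{-1/3}-2 .$$
Three yes-no questions attain it. There are absolute constants $K,c>0$ such that the same holds whenever $\min(\delta,1-\delta)\ge K\Lambda^{-1/6}$, while four questions do better if $\Lambda\ge64$ and $\min(\delta,1-\delta)\le c\Lambda^{-1/6}$. We also find the exact bound, for every $\Lambda$ and $\delta$, when only increases in the odds are limited. Finally, if question order does not affect answers, a simple stopping rule beats every fixed questionnaire by a factor above 91 as $\Lambda\to1$. No adaptive interview improves the order $(\Lambda-1)^{-6}$.

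## 1 Introduction

People misreport in sensitive surveys largely because they do not want their answers to expose them. Randomized response (Warner, 1965) protects them with noise whose distribution the researcher knows. An and Liu (2020) propose a method that needs no such knowledge. Their multiple response technique (MRT) asks three or more questions related to the trait. If the answers are independent given the trait, their joint distribution identifies both the prevalence and the misreporting probabilities.

Identification does not tell us how much respondents must reveal before the estimate is useful. In An and Liu's application to sexual orientation they reveal a great deal. At the overall point estimates in that paper's Table 2, one pattern of answers multiplies the odds of having the trait by
$$\frac{0.707}{0.037}\cdot\frac{1}{0.029}\cdot\frac{0.756}{0.098}\approx5{,}100,$$
and about 53% of respondents with the trait give this pattern. One might hope that many mild questions, or richer answer scales, would give good precision with less exposure.

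This paper determines how far that hope can be realized. Suppose that no set of answers moves the odds by more than a factor $\Lambda$. We minimize the efficiency bound for the prevalence over the number of questions, their answer sets and all response probabilities. We keep the assumptions of a binary trait and conditional independence throughout.

First, we solve this problem for fixed questionnaires when $\Lambda\le27$. At every prevalence, three yes-no questions are optimal, so the shortest questionnaire that identifies the model is also the best one. The optimum is nevertheless expensive. At $\Lambda=3$, misreporting adds at least 1,767 to the variance per respondent, against 0.75 for Warner's design. Three questions also remain optimal under weak protection unless one type is rare. We locate the transition, up to constants, at a prevalence of $\Lambda^{-1/6}$.

Second, we consider respondents who mind being incriminated but do not mind being cleared. Here we obtain the exact bound at every $\Lambda$ and every prevalence. It is approached by long questionnaires.

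Third, we let the interviewer choose questions in light of earlier answers. Asking questions in pairs until the two answers in a pair agree takes fewer than four questions on average. With a large pool of suitable questions, this rule reduces the figure of 1,767 to about 20. It is within a constant factor of the best adaptive interview at every $\Lambda$.

The paper contributes to two literatures. The first compares survey designs at equal levels of protection. Our criteria are those of Leysieffer and Warner (1976) and Lanke (1976), and the two-sided one is now called local differential privacy. Kairouz, Oh and Viswanath (2016) characterize extremal private mechanisms. Steinberger (2024) develops the efficiency theory and shows that Warner's design is exactly optimal for a proportion. In these results the researcher knows the mechanism. Our bounds concern a mechanism that must be learned from the answers.

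The second literature studies latent class models. Identification from three measurements is established by Kruskal (1977), Hall and Zhou (2003) and Hu (2008). Pepe and Janes (2007) give closed-form estimates for three binary tests, and Gassiat, Rousseau and Vernet (2018) estimate mixing weights efficiently. Influence functions based on multiple proxies appear in Zhou and Tchetgen Tchetgen (2024) and Guo et al. (2026). We claim no novelty for the influence function of a given three-question design.

The closest lower bound that we know of is due to Balanov, Bendory and Edidin (2026). They show that a parameter first identified at order $r$ in a weak signal $\beta$ requires order $\beta^{-2r}$ observations, with constants that depend on the model. A sixth power is therefore expected for any one questionnaire as its answers become uninformative. Our bounds are uniform over questionnaires of all lengths and hold at fixed $\Lambda$. They identify an optimal design and its exact variance, and they extend the sixth power to adaptive interviews.

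Section 2 sets out the model. Section 3 treats fixed questionnaires and Section 4 treats adaptive interviews. Section 5 concludes. All proofs are in the Appendix.

## 2 Multiple Responses with Protected Respondents

### 2.1 The model

Respondents are sampled independently. Each has a latent trait $X^*\in\{0,1\}$, with $\delta=\Pr(X^*=1)\in(0,1)$. A *fixed questionnaire* records answers $X_1,\dots,X_k$, each in a finite set. Let $P_j$ and $Q_j$ be the distributions of $X_j$ given $X^*=1$ and $X^*=0$. The researcher knows none of $\delta,P_j,Q_j$. If there are discrete covariates, the analysis applies within a covariate cell.

**Assumption 1.** The answers are independent given $X^*$.

**Assumption 2.** For each $j$, $P_j\ne Q_j$, and every answer has positive probability under both.

Apart from positivity, these are An and Liu's independence and relevance conditions. The two-sided protection defined next already rules out answers that only one type can give. Write $P$ and $Q$ for the joint distributions of the answers for the two types. The answers multiply the odds of $X^*=1$ by
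$$L=\prod_{j=1}^k\frac{P_j(X_j)}{Q_j(X_j)} .$$
Fix $\Lambda>1$ and put $\varepsilon=\log\Lambda$. The questionnaire is *$\Lambda$-protected* if $1/\Lambda\le L\le\Lambda$ for all answers.

Protection is a property of the true response probabilities, and it is not a restriction imposed in estimation. Our lower bounds hold however respondents produce it. When we say that a design attains a bound, we mean that it does so at the response probabilities we specify.

Call a function $T$ of one respondent's record *admissible* if $\mathbb E_PT=1$, $\mathbb E_QT=0$, and both expectations have zero derivative in the response probabilities at their true values. Differentiating the mixture $\delta P+(1-\delta)Q$ shows that the influence functions for $\delta$ are exactly the functions $T-\delta$ with $T$ admissible. Their smallest variance is $\delta(1-\delta)+V$, where
$$V=\min_{T\text{ admissible}}\big\{(1-\delta)\operatorname{Var}_QT+\delta\operatorname{Var}_PT\big\}. \tag{1}$$
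We call $V$ the *excess variance*, and set $V=\infty$ if no admissible $T$ exists.

By the convolution theorem, no regular estimator has asymptotic variance below $\delta(1-\delta)+V$. The same number bounds the local asymptotic minimax risk of every estimator (van der Vaart, 1998, Section 25.3).

All the designs we construct have at least three binary questions, with "yes" more likely under $X^*=1$. For such designs, An and Liu's eigendecomposition recovers the parameters smoothly from the distributions of triples of answers. The Fisher information is therefore nonsingular, and a one-step likelihood correction of their estimator attains the bound.

The benchmark is Warner's design, whose excess variance is
$$V_W=\frac{\Lambda}{(\Lambda-1)^2}.$$
This is the minimum over $\Lambda$-protected mechanisms known to the researcher (Steinberger, 2024, Section 2.1).

### 2.2 The variance of a questionnaire

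Choose $a_j,b_j>0$ with $e^{-b_j}\le P_j/Q_j\le e^{a_j}$. The questionnaire is $\Lambda$-protected exactly when these numbers can be chosen so that
$$\sum_ja_j=\sum_jb_j=\varepsilon. \tag{2}$$
Define
$$\omega(a,b)=(e^a-1)(1-e^{-b}),\qquad w_j=\omega(a_j,b_j),\qquad\tilde w_j=\omega(b_j,a_j).$$
For a vector $x$ and a set $S$ of questions, write $x^S=\prod_{j\in S}x_j$ and $x(S)=\sum_{j\in S}x_j$.

Let $\Phi_k$ be the set of polynomials $\varphi(z)=\sum_Sc_Sz^S$ in $k$ variables such that
$$\varphi(\mathbf 0)=0,\qquad\varphi(\mathbf 1)=1,\qquad\nabla\varphi(\mathbf 0)=\nabla\varphi(\mathbf 1)=0 .$$
If $\varphi\in\Phi_k$, then $\tilde\varphi(z)=1-\varphi(\mathbf 1-z)$ is also in $\Phi_k$. Put $N(\varphi;w)=\sum_Sc_S^2/w^S$.

**Proposition 1.** *Under Assumptions 1 and 2, a fixed questionnaire satisfies*
$$V\ge\min_{\varphi\in\Phi_k}\big\{(1-\delta)N(\varphi;w)+\delta N(\tilde\varphi;\tilde w)\big\}.$$
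*Equality holds if each question is binary with likelihood ratios $e^{a_j}$ and $e^{-b_j}$.*

*Proof.* See Appendix A.1.

Richer answer scales therefore never improve on yes-no questions with the same range of likelihood ratios. The set $\Phi_k$ is empty for $k\le2$. For $k=3$ its only member is $z_1z_2+z_1z_3+z_2z_3-2z_1z_2z_3$, and $N$ equals
$$H(w_1,w_2,w_3)=\frac{4+w_1+w_2+w_3}{w_1w_2w_3}\ \ge\ \frac{3}{(w_1w_2w_3)^{2/3}}+\frac4{w_1w_2w_3}. \tag{3}$$
Set
$$w_*=\omega(\varepsilon/3,\varepsilon/3)=\Lambda^{1/3}+\Lambda^{-1/3}-2,\qquad V_3=\frac3{w_*^2}+\frac4{w_*^3}.$$
Since $\log\omega$ is concave, (2) gives $w_1w_2w_3\le w_*^3$, and likewise for $\tilde w$. Hence three $\Lambda$-protected questions have $V\ge V_3$. Equality holds, at every $\delta$, when each answer is binary and differs from $X^*$ with probability $1/(1+\Lambda^{1/3})$ for both types. We call this the *symmetric three-question design*.

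## 3 Fixed Questionnaires

### 3.1 Two-sided protection

Further questions supply more restrictions from which to learn the misreporting probabilities. They also use up part of the budget (2). Our main result compares these effects.

**Theorem 1.** *Let $V^*(\delta,\Lambda)$ be the infimum of $V$ over all $\Lambda$-protected fixed questionnaires satisfying Assumptions 1 and 2, with any number of questions and any finite answer sets. There are absolute constants $K,c>0$ such that the following hold.*

1. *If $\Lambda\le27$, then $V^*=V_3$ for every $\delta$.*
2. *If $\min(\delta,1-\delta)\ge K\Lambda^{-1/6}$, then $V^*=V_3$.*
3. *If $\Lambda\ge64$ and $\min(\delta,1-\delta)\le c\Lambda^{-1/6}$, then some $\Lambda$-protected design with four yes-no questions has $V<V_3$.*

*In cases 1 and 2, the symmetric three-question design attains the infimum.*

*Proof.* See Appendix A.2–A.5.

Part 3 shows that 27 cannot be replaced by 64 in part 1, and that the exponent $1/6$ in part 2 is sharp. The theorem does not determine $V^*$ outside cases 1 and 2. Our $K$ is large, so moderate values of $\Lambda$ above 27 remain open even at $\delta=1/2$.

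The cost of not knowing the misreporting probabilities is large at both ends of the range. As $\varepsilon\to0$, we have $V_3\sim2916\,\varepsilon^{-6}$, whereas $V_W\sim\varepsilon^{-2}$. As $\Lambda\to\infty$, we have $V_3\sim3\Lambda^{-2/3}$, whereas $V_W\sim\Lambda^{-1}$.

The intuition for part 1 is that changes in the response probabilities can offset the effect of $\delta$ on all means and covariances. Information about $\delta$ begins with triples of answers. With $k$ equally weak questions it is roughly proportional to $\binom k3(\varepsilon/k)^6$, which is largest at $k=3$.

### 3.2 One-sided protection

When only $X^*=1$ carries a stigma, it is natural to require $L\le\Lambda$ and to leave $L$ free to approach zero.

**Theorem 2.** *For every $\Lambda>1$ and $\delta\in(0,1)$, the infimum of $V$ over fixed questionnaires satisfying Assumptions 1 and 2 and $L\le\Lambda$ is $(1-\delta)V_\infty$, where*
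$$V_\infty=\frac{\Lambda-1+\Lambda\log\Lambda}{(\Lambda-1)^2-\Lambda\log^2\Lambda}.$$
*It is approached by yes-no questionnaires of increasing length.*

*Proof.* See Appendix A.6.

As $\varepsilon\to0$, $V_\infty\sim24\,\varepsilon^{-3}$, so the sixth power becomes a cube. By (3), the infimum with three questions is $(1-\delta)(4+3u)/u^3$, where $u=\Lambda^{1/3}-1$. Its ratio to the optimum tends to $9/2$ as $\Lambda\to1$ and to infinity as $\Lambda\to\infty$. Whether MRT benefits from more questions thus depends on which inferences respondents wish to prevent.

## 4 Adaptive Interviews

### 4.1 The design

An *adaptive interview* has a finite pool of questions. At each step it either stops or selects a question not yet asked. It follows a known rule that may use earlier answers and a random draw from a finite set. The draw is independent of the respondent and is included in the record.

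**Assumption 3.** The answer to a question does not depend on which questions precede it.

The likelihood ratio $L$ of a record is the product over the questions asked. Protection and the excess variance (1) are defined as before.

Consider the following *pair rule*. The pool has $2m$ yes-no questions, $m\ge2$. For both types, each answer differs from $X^*$ with probability $1/(1+\sqrt\Lambda)$. The interviewer puts the questions in uniformly random order and asks them two at a time. The interview ends when the two answers in a pair agree, or when the pool is exhausted.

A pair that disagrees leaves the odds unchanged. Hence $L\in\{1/\Lambda,1,\Lambda\}$ and the interview is $\Lambda$-protected. A pair agrees with probability above one half, so fewer than four questions are asked on average. The stopping rule is a truncated sequential probability ratio test (Wald, 1945). Its use here is that the length of the interview is informative about misreporting but says nothing about the respondent's type.

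The researcher still treats all $4m$ response probabilities as unknown. The distribution of records determines the joint distribution of every pair of answers and the probability of every nonconstant pattern on a triple. It therefore determines the distribution of every triple, and the parameters are identified as before.

### 4.2 The gain and its limit

**Theorem 3.** *Suppose Assumptions 1–3 hold, and let $\Lambda>1$ and $\delta\in(0,1)$.*

1. *Every $\Lambda$-protected adaptive interview has $V\ge\max\{(\Lambda-1)^{-6},V_W\}$.*
2. *With $\theta=\tanh(\varepsilon/4)$, the pair rule satisfies*
$$\limsup_{m\to\infty}V\le V_{\rm pair}:=V_W+\frac{(1+\theta^2)^2(1-\theta^2)^3}{128\,\theta^6}.$$

*Proof.* See Appendix A.7.

As $\Lambda\to1$, $V_{\rm pair}\sim32\,\varepsilon^{-6}$. This improves on the best fixed questionnaire by the factor $2916/32>91$. As $\Lambda\to\infty$, $V_{\rm pair}/V_W\to1$, so the relative cost of unknown misreporting vanishes. The ratio of $V_{\rm pair}$ to the lower bound in part 1 is continuous, with limits 32 and 1 at the two ends. It is therefore bounded over all $\Lambda$.

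**Table 1. Excess variance per respondent under two-sided protection**

| $\Lambda$ | Known mechanism, $V_W$ | Best fixed questionnaire, $V_3$ | Pair rule, $V_{\rm pair}$ |
|---|---|---|---|
| 2 | 2.00 | 27,000 | 299 |
| 3 | 0.750 | 1,767 | 20.1 |
| 9 | 0.141 | 32.2 | 0.470 |
| 27 | 0.0399 | 3.375 | 0.0673 |

Table 1 evaluates the formulas. For example, take $\Lambda=3$ and $\delta=0.1$. An asymptotic standard error of 0.02 corresponds to 2,100 respondents under Warner's design and about 4.4 million under the best fixed questionnaire. Under the pair rule with a large pool it corresponds to about 51,000.

## 5 Conclusions

Under two-sided protection with $\Lambda\le27$, no fixed questionnaire with conditionally independent answers improves on the three-question format of An and Liu. The same is true under sufficiently weak protection unless one type is rare. Under strong protection, even this optimal design needs very large samples. Adaptive interviews can lower the cost considerably, although they cannot remove the sixth power.

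Two questions remain. One is whether three questions are optimal at $\delta=1/2$ for every $\Lambda$. The other is the exact optimum over adaptive interviews.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Let $T$ be admissible. Let $\varphi(z)$ be its expectation when the answers are independent with distributions $Q_j+z_j(P_j-Q_j)$. Admissibility gives $\varphi\in\Phi_k$. With $\lambda_j=P_j(X_j)/Q_j(X_j)$, its coefficients are
$$c_S=\mathbb E_Q\Big[T\prod_{j\in S}(\lambda_j-1)\Big].$$
The products are orthogonal under $Q$. Since $\mathbb E_Q\lambda_j=1$ and $\mathbb E_Q[(e^{a_j}-\lambda_j)(\lambda_j-e^{-b_j})]\ge0$, we have $\operatorname{Var}_Q\lambda_j\le w_j$. This is the inequality of Bhatia and Davis (2000). Bessel's inequality now gives $\operatorname{Var}_QT\ge N(\varphi;w)$. The same argument for $1-T$, with the types exchanged, gives $\operatorname{Var}_PT\ge N(\tilde\varphi;\tilde w)$.

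For binary questions, let $p_j$ and $q_j$ be the probabilities of $X_j=1$ under $P_j$ and $Q_j$. Put $U_j=(X_j-q_j)/(p_j-q_j)$. Under $Q$ it has mean 0 and variance $1/w_j$. Under $P$ it has mean 1 and variance $1/\tilde w_j$. For $\varphi\in\Phi_k$, let $T=\varphi(U)$. Under every product distribution $\mathbb ET=\varphi(\mathbb EU)$, so $T$ is admissible. By orthogonality, its two variances are $N(\varphi;w)$ and $N(\tilde\varphi;\tilde w)$. ∎

### A.2 A lemma on two questions

**Lemma 1.** *Let $a_1,a_2,b_1,b_2>0$, $w_i=\omega(a_i,b_i)$, and*
$$\Omega=\omega(a_1+a_2,b_1+b_2),\qquad\bar w=\omega\Big(\frac{a_1+a_2}2,\frac{b_1+b_2}2\Big).$$

*(a) The point $(w_1+w_2,w_1w_2)$ is a convex combination of $(2\bar w,\bar w^2)$, $(\Omega,0)$ and $(0,0)$, with positive weight on the first.*

*(b) We have*
$$(1+w_1)(1+w_2)-1\le\Omega\big[1-(1-e^{-a_1})(1-e^{-a_2})e^{-(b_1+b_2)/2}\big].$$

*Proof.* Put $u_i=e^{a_i}-1$ and $v_i=1-e^{-b_i}$. Let $\bar u,\bar v$ be the corresponding values at the averaged arguments, and let $v=1-e^{-b_1-b_2}$. Log-concavity gives $u_1u_2\le\bar u^2$ and $v_1v_2\le\bar v^2$. Hence $t=w_1w_2/\bar w^2$ lies in $(0,1]$, and $u_1u_2\ge t\bar u^2$. Expanding $\Omega=(u_1+u_2+u_1u_2)v$ gives
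$$\Omega-w_1-w_2=u_1v_2(1-v_1)+u_2v_1(1-v_2)+u_1u_2v. \tag{4}$$

By the arithmetic-geometric mean inequality, the right side is at least
$$2\sqrt t\,\bar w(1-\bar v)+t\bar u^2v\ \ge\ t\big[2\bar w(1-\bar v)+\bar u^2v\big]=t(\Omega-2\bar w).$$
The last equality is (4) at the averaged arguments. Also $w_1+w_2\ge2\sqrt t\,\bar w\ge2t\bar w$. Thus
$$2t\bar w\le w_1+w_2\le2t\bar w+(1-t)\Omega,$$
which proves (a), with weight $t$ on the first point.

For (b), put $q=e^{-(b_1+b_2)/2}$. By (4),
$$\Omega-w_1-w_2-w_1w_2\ge u_1u_2(v-\bar v^2)=2q(1-q)u_1u_2\ge qv\,u_1u_2 .$$
The claim follows from $v\ge\Omega e^{-a_1-a_2}$. ∎

### A.3 Proof of Theorem 1, part 1

We show that (2) implies $N(\varphi;w)\ge V_3$ for all $\varphi\in\Phi_k$. Exchanging $a$ and $b$ gives the same bound for $\tilde w$. Proposition 1 then completes the proof.

**Step 1: a bound by symmetric polynomials.** The coefficients of $\varphi$ satisfy $c_S=0$ for $|S|\le1$, $\sum_Sc_S=1$, and $\sum_{S\ni j}c_S=0$ for each $j$. So $\sum_Sc_S(1-\beta(S))=1$ for every $\beta\in\mathbb R^k$. By Cauchy–Schwarz,
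$$\frac1{N(\varphi;w)}\le\sum_{|S|\ge2}w^S\big(1-\beta(S)\big)^2. \tag{5}$$

Let $\sigma_r=\sum_{|S|=r}w^S$ and $D=4+\sigma_1$. Choose $\beta_j=(2+w_j)/D$, so that
$$D\big(1-\beta(S)\big)=4-2|S|+w(S^c).$$
Counting terms gives
$$\sum_{|S|=r}w^Sw(S^c)=(r+1)\sigma_{r+1},\qquad\sum_{|S|=r}w^Sw(S^c)^2=\sigma_1\sigma_{r+1}+r(r+2)\sigma_{r+2}.$$
Therefore $D^2$ times the right side of (5) equals
$$\sum_{r\ge2}\big[4(r-2)^2\sigma_r-4(r-2)(r+1)\sigma_{r+1}+\sigma_1\sigma_{r+1}+r(r+2)\sigma_{r+2}\big]
=D\sigma_3+\sum_{r\ge4}\big[D+(r-3)^2+3\big]\sigma_r .$$
For $r\ge4$, the inequality $D\ge4$ gives
$$1+\frac{(r-3)^2+3}{D}\le\frac{(r-3)^2+7}4\le\frac{(r-1)(r-2)}3\le\frac12\binom r3 .$$
It thus suffices to prove that
$$F:=\sigma_3+\frac12\sum_{r\ge4}\binom r3\sigma_r-\frac{4+\sigma_1}{V_3}\le0. \tag{6}$$

**Step 2: reduction to identical questions.** We vary two coordinates at a time, as in Hoeffding (1956). Maximize $F$ over the compact set where $a_j,b_j\ge0$, $\sum a_j\le\varepsilon$ and $\sum b_j\le\varepsilon$. Among the maximizers, choose one with the least $\sum(a_j^2+b_j^2)$.

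Suppose two questions have $w_i,w_j>0$ and $(a_i,b_i)\ne(a_j,b_j)$. With the other questions fixed, $F$ is affine in $(w_i+w_j,w_iw_j)$. The three points in Lemma 1(a) are feasible: they come from averaging, merging and deleting the two questions. Averaging has positive weight, so it also gives a maximizer. It lowers $\sum(a_j^2+b_j^2)$, a contradiction.

Hence $m$ of the $w_j$ share a positive value $y$, and the others vanish. If $m\le2$, then $F<0$. If $m\ge3$, then $y\le y_m:=4\sinh^2(\varepsilon/2m)$ and
$$F=\frac12\binom m3y^3\big[1+(1+y)^{m-3}\big]-\frac{(4+my)w_*^3}{4+3w_*}. \tag{7}$$
This is convex in $y\ge0$ and negative at $y=0$. So it suffices to check (6) at $y_m$ or at any larger value. For $m=3$ we have $y_3=w_*$ and $F=0$.

**Step 3: $m\ge5$.** Since $\sinh(x)/x$ is increasing, we may take $y=9w_*/m^2$. The ratio of the first term in (7) to the second is then
$$\binom m3\frac{729}{m^6}\cdot\frac{1+(1+9w_*/m^2)^{m-3}}2\cdot\frac{4+3w_*}{4+9w_*/m}.$$
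It increases in $w_*$, and $\Lambda\le27$ means $w_*\le4/3$. At $w_*=4/3$ it is below 0.94 for $m=5$ and below 0.71 for $m=6$.

For $m\ge7$, the first factor is decreasing in $m$ and at most 0.217. The second is at most $(1+e)/2$, because $12(m-3)/m^2\le1$. The third is at most 2. The product is below 0.81.

**Step 4: $m=4$.** Put $y=y_4$ and $s=2\cosh(\varepsilon/12)$. Then
$$w_*=s^2(s^2-4),\qquad y=(s-2)(s+1)^2,\qquad\xi:=\frac{w_*}y=s-\frac s{(s+1)^2}. \tag{8}$$
Let $h=s-2\le3^{1/4}+3^{-1/4}-2<0.076$. We have $y\le9.47h<0.72$ and $\xi\ge\xi_0:=16/9+h$. Since $x^3/(4+3x)$ is increasing, it is enough to show that
$$\frac{(2+y)(4+3\xi_0y)}{2+2y}\le\xi_0^3 .$$
As $3\xi_0/2\le2.781$, the left side is at most
$$4.781+2.781y-\frac{0.781}{1+y}\le4.327+26.34h .$$
The right side is at least $5.618+9.48h$. The difference is at least $1.291-16.86h>0$. ∎

### A.4 Proof of Theorem 1, part 2

By symmetry, assume $K\Lambda^{-1/6}\le\delta\le1/2$. Then $\Lambda\ge(2K)^6$. Take $K\ge16$ large enough that $\varepsilon>100$ and $V_3\le4\Lambda^{-2/3}$. Below, $C$ is an absolute constant that does not depend on $K$.

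Suppose that (2) holds and that some $\varphi\in\Phi_k$ has
$$\mu:=(1-\delta)N_0+\delta N_1<V_3,\qquad N_0=N(\varphi;w),\quad N_1=N(\tilde\varphi;\tilde w).$$
Then $N_0\le8\Lambda^{-2/3}$ and $N_1\le4\Lambda^{-2/3}/\delta\le4\Lambda^{-1/2}/K$. We derive a contradiction.

**Step 1: three questions use almost all of $\sum a_j$.** Let $\mathbf 1_S$ be the indicator vector of $S$. Since $1+w_j\le e^{a_j}$ and $1+\tilde w_j\le e^{b_j}$, Cauchy–Schwarz gives
$$\varphi(\mathbf 1_S)^2\le N_0e^{a(S)},\qquad\big(1-\varphi(\mathbf 1_S)\big)^2\le N_1e^{b(S^c)}. \tag{9}$$
Call $S$ *light* if $a(S)\le\varepsilon/3+4$. For $S=\{j\}^c$ we have $\varphi(\mathbf 1_S)=1$, so (9) gives $a_j\le\varepsilon/3+\log8$. Thus every singleton is light.

No set has $\varepsilon/3+4<a(S)<2\varepsilon/3-4$. The complement of such a set would satisfy the same inequalities, so we could assume $b(S^c)\le\varepsilon/2$. Then (9) would give $1\le\sqrt{8e^{-4}}+\sqrt{4/K}<1$.

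Call question $j$ *large* if $a_j\ge\varepsilon/3-8$, and let $R$ be the set of other questions. Adding a member of $R$ to a light set leaves its total below $2\varepsilon/3-4$, so the set stays light. Hence $R$ is light, and so is $R\cup\{j\}$ for each large $j$.

Two light sets cannot cover all questions, and four large questions would exceed the budget. So exactly three questions are large, and we label them 1, 2, 3. The case $k=3$ was settled in Section 2.2, so $R$ is nonempty. Since $B=\{3\}\cup R$ is light,
$$0<\eta:=a(R)\le12 .$$

**Step 2: treating $B$ as one question.** Put $b_B=b(B)$ and
$$W=\prod_{j\in B}(1+w_j)-1,\qquad W'=W-w_3.$$
Define $\tilde W,\tilde W'$ in the same way from $\tilde w$. Let $\alpha=\varphi(\mathbf 1_B)$, $\tilde\alpha=\tilde\varphi(\mathbf 1_B)$ and $\zeta=\max(|\alpha|,|\tilde\alpha|)$.

Group the sets $S$ with $|S|\ge2$ as follows. The sums of coefficients follow from $\varphi(\mathbf 1_{B\cup\{1\}})=\varphi(\mathbf 1_{B\cup\{2\}})=\varphi(\mathbf 1)=1$.

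| $S\cap\{1,2\}$ | $S$ meets $B$ | sum of $c_S$ | sum of $w^S$ |
|---|---|---|---|
| $\emptyset$ | yes | $\alpha$ | at most $W'$ |
| $\{1\}$ | yes | $1-\alpha$ | $w_1W$ |
| $\{2\}$ | yes | $1-\alpha$ | $w_2W$ |
| $\{1,2\}$ | no | $1-\tilde\alpha$ | $w_1w_2$ |
| $\{1,2\}$ | yes | $\alpha+\tilde\alpha-2$ | $w_1w_2W$ |

Cauchy–Schwarz within each group gives
$$N_0\ge\frac{\alpha^2}{W'}+(1-\zeta)_+^2H(w_1,w_2,W).$$
The corresponding bound holds for $N_1$. Put
$$\bar H=(1-\delta)H(w_1,w_2,W)+\delta H(\tilde w_1,\tilde w_2,\tilde W),\qquad\Gamma=2W'+\tilde W'/\delta .$$
Then
$$\mu\ge\frac{\zeta^2}\Gamma+(1-\zeta)_+^2\bar H\ge\frac1{\Gamma+1/\bar H}.$$
It therefore suffices to find $\gamma\in(0,2]$ with
$$\bar H\ge(1+\gamma)V_3,\qquad V_3\Gamma\le\gamma/3. \tag{10}$$
Indeed, (10) gives $V_3/\mu\le\gamma/3+1/(1+\gamma)\le1$, a contradiction.

**Step 3: estimates for $B$.** Repeated use of Lemma 1(b) gives $\prod_{j\in R}(1+w_j)\le1+\omega(\eta,b(R))$, and similarly for $\tilde w$. Apply the lemma once more, to $(a_3,b_3)$ and $(\eta,b(R))$. Since $(1-e^{-a_3})(1-e^{-\eta})\ge\eta/26$, we obtain
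$$W\le(1-x)\,\omega(a(B),b_B),\qquad\tilde W\le\omega(b_B,a(B)),\qquad x:=\eta e^{-b_B/2}/26 .$$
Concavity of $\log\omega$ now gives $w_1w_2W\le(1-x)w_*^3$ and $\tilde w_1\tilde w_2\tilde W\le w_*^3$. By (3),
$$H(w_1,w_2,W)\ge(1+2x/3)V_3,\qquad H(\tilde w_1,\tilde w_2,\tilde W)\ge V_3. \tag{11}$$
We also have
$$W'\le e^{a_3}\omega(\eta,b(R))\le e^4\eta\Lambda^{1/3},\qquad\tilde W'\le e^{b_3}\omega(b(R),\eta)\le\eta e^{b_B}.$$
Consequently
$$V_3\Gamma\le C\eta\Lambda^{-2/3}\max\{e^{b_B},\Lambda^{1/3}\}/\delta. \tag{12}$$

**Step 4: verification of (10).** Suppose first that $e^{b_B}\le8\Lambda^{1/3}$. By (11), $\bar H\ge(1+x/3)V_3$. So the first inequality in (10) holds with $\gamma=\eta\Lambda^{-1/6}/250\le2$. By (12), $V_3\Gamma\le8C\eta\Lambda^{-1/6}/K$, which is at most $\gamma/3$ for large $K$.

Suppose next that $e^{b_B}>8\Lambda^{1/3}$. Then
$$H(\tilde w_1,\tilde w_2,\tilde W)\ge\frac1{\tilde w_1\tilde w_2}\ge\frac{e^{b_B}}\Lambda\ge2V_3 .$$
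Hence $\bar H-V_3\ge\delta e^{b_B}/(2\Lambda)$. The first inequality in (10) holds with $\gamma=\delta e^{b_B}\Lambda^{-1/3}/8$.

Because $B$ is light, (9) gives $\alpha^2\le8e^4\Lambda^{-1/3}\le1/4$. The second inequality in (9) then gives
$$1/4\le N_1\Lambda e^{-b_B}\le4\Lambda^{1/3}e^{-b_B}/\delta,$$
so $\gamma\le2$. Finally, (12) gives
$$V_3\Gamma\le96C\gamma\Lambda^{-1/3}/\delta^2\le96C\gamma/K^2,$$
which is at most $\gamma/3$ for large $K$. ∎

### A.5 Proof of Theorem 1, part 3

By symmetry, assume $\delta\le1/2$. Take four binary questions with $a_j=b_j=\varepsilon/4$, so that $w_j=\tilde w_j=y$ as in (8). Let $\varphi_t$ have coefficients $t$, $1-3t$ and $6t-3$ on the sets of sizes 2, 3 and 4. Then $\varphi_t\in\Phi_4$, $\tilde\varphi_t=\varphi_{1-t}$, and
$$N(\varphi_t;w)=\frac{6t^2}{y^2}+\frac{4(1-3t)^2}{y^3}+\frac{9(1-2t)^2}{y^4}.$$
The minimum is attained at some $t\in[0,1/2]$ and equals
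$$N_4=\frac{4y^2+9y+6}{y^3(y^2+6y+6)} .$$
The inequality $N_4<V_3$ is equivalent to
$$\xi^3<\frac{(4+3\xi y)(y^2+6y+6)}{4y^2+9y+6}. \tag{13}$$

For $\Lambda\ge64$ we have $s\ge3/\sqrt2$, $y>1.18$ and $\xi>1.9$. The right side of (13) is therefore at least
$$1.425y+\frac{25.375y^2+49.65y+24}{4y^2+9y+6}>1.425y+5.3 .$$
At $\Lambda=64$, $\xi^3-1.425y<5.22$. This quantity decreases in $\Lambda$, because (8) gives
$$\frac{d\xi^3}{dy}=\frac{\xi^2}{s^2-1}\Big(1+\frac{s-1}{(s+1)^3}\Big)\le\frac43\cdot\frac{28}{27}<1.425 .$$
This proves (13) for all $\Lambda\ge64$.

The ratio $N_4/V_3$ is continuous and tends to zero as $\Lambda\to\infty$. Also $V_3\ge3\Lambda^{-2/3}$. So $V_3-N_4\ge c_1\Lambda^{-2/3}$ on $[64,\infty)$, for an absolute $c_1>0$. On the same range, $N(\varphi_{1-t};\tilde w)\le C_1\Lambda^{-1/2}$ for an absolute $C_1$. Proposition 1 gives
$$V\le N_4+\delta C_1\Lambda^{-1/2},$$
which is below $V_3$ if $\delta\le c_1\Lambda^{-1/6}/(2C_1)$. ∎

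### A.6 Proof of Theorem 2

Summing the exponential series gives
$$\min_{\beta\in\mathbb R}\sum_{r\ge2}\frac{\varepsilon^r}{r!}(1-\beta r)^2=\Lambda-1-\varepsilon-\frac{\varepsilon(\Lambda-1)^2}{\Lambda-1+\varepsilon\Lambda}=\frac1{V_\infty}. \tag{14}$$

**Lower bound.** We can choose the $a_j$ so that $\sum a_j=\varepsilon$. Put $u_j=e^{a_j}-1\ge w_j$. For $\varphi\in\Phi_k$, consider the entire function
$$f(t)=\varphi\Big(\frac{e^{a_1t}-1}{u_1},\dots,\frac{e^{a_kt}-1}{u_k}\Big)=\sum_rf_rt^r .$$
It satisfies $f(0)=f'(0)=f'(1)=0$ and $f(1)=1$. Hence $\sum_{r\ge2}f_r(1-\beta r)=1$ for every $\beta$. Cauchy–Schwarz and (14) give $\sum_rf_r^2\,r!/\varepsilon^r\ge V_\infty$.

Let $m_{S,r}\ge0$ be the coefficient of $t^r$ in $\prod_{j\in S}(e^{a_jt}-1)$. Then
$$\sum_Sm_{S,r}=\frac{\varepsilon^r}{r!},\qquad\sum_rm_{S,r}=u^S,\qquad f_r=\sum_S\frac{c_S}{u^S}\,m_{S,r}.$$
A second use of Cauchy–Schwarz gives
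$$\sum_r\frac{r!}{\varepsilon^r}f_r^2\le\sum_r\sum_S\Big(\frac{c_S}{u^S}\Big)^2m_{S,r}=N(\varphi;u)\le N(\varphi;w).$$
By Proposition 1, $V\ge(1-\delta)V_\infty$.

**Upper bound.** Take $k\ge3$ binary questions with $a_j=\varepsilon/k$ and $b_j=b$. Put $u=e^{\varepsilon/k}-1$, and let $\beta$ attain
$$I_k=\min_\beta\sum_{r\ge2}\binom kru^r(1-\beta r)^2>0 .$$
Set $c_S=u^{|S|}(1-\beta|S|)/I_k$ for $|S|\ge2$, and $c_S=0$ otherwise. The first-order condition gives $\sum_S|S|c_S=0$ and then $\sum_Sc_S=1$. By symmetry among the questions, these coefficients define a member $\varphi$ of $\Phi_k$.

As $b\to\infty$, $w_j\to u$ and $\tilde w_j\to\infty$. So $N(\varphi;w)\to1/I_k$ and $N(\tilde\varphi;\tilde w)\to0$. The infimum of $V$ is thus at most $(1-\delta)/I_k$.

As $k\to\infty$, $\binom kru^r\to\varepsilon^r/r!$, and these terms are bounded by $(\Lambda-1)^r/r!$. The coefficients of the quadratic in $\beta$ therefore converge to those in (14). Hence $I_k\to1/V_\infty$. ∎

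### A.7 Proof of Theorem 3

**Part 1.** Let the pool have $k$ questions and let $T$ be admissible. By symmetry between the types, it suffices to bound $\operatorname{Var}_QT=\mathbb E_QT^2$.

Let $\mathcal F_t$ be generated by the interviewer's draw and the first $t$ answers. Let $\lambda_t$ be the likelihood ratio of the $t$-th answer, with $\lambda_t=1$ after the interview stops. Put $L_t=\lambda_1\cdots\lambda_t$ and write $\Delta$ for one-step increments. Then $L_t$ is a $Q$-martingale and $1/L_t$ is a $P$-martingale. Both stay in $[1/\Lambda,\Lambda]$, because their terminal values do.

The variance inequality used in A.1 gives
$$\operatorname{Var}_QL_k\le\frac{(\Lambda-1)^2}\Lambda,\qquad\operatorname{Var}_P(1/L_k)\le\frac{(\Lambda-1)^2}\Lambda. \tag{15}$$
Since $\mathbb E_Q[T(L_k-1)]=1$, it follows that $\operatorname{Var}_QT\ge V_W$.

For the other bound, put
$$G_t=\sum_{i\le t}(\lambda_i-1),\qquad\tilde G_t=\sum_{i\le t}(1-1/\lambda_i).$$
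The variable $G_k$ is the score under $Q$ for moving every $Q_j$ in the direction $P_j-Q_j$. Likewise $\tilde G_k$ is the score under $P$ for moving every $P_j$ in that direction. Admissibility gives $\mathbb E_Q[TG_k]=\mathbb E_Q[TL_k\tilde G_k]=0$. Define
$$Y_t=2(L_t-1)-G_t-L_t\tilde G_t,\qquad M_t=1-1/L_t-\tilde G_t .$$
Then $\mathbb E_Q[TY_k]=2$ and $Y_0=M_0=0$. Direct calculation gives
$$\Delta Y_t=M_{t-1}\,\Delta L_t,\qquad\Delta M_t=(L_{t-1}-1)\,\Delta(1/L_t).$$

Thus $M_t$ is a $P$-martingale, and (15) gives $\mathbb E_PM_k^2\le(\Lambda-1)^4/\Lambda$. Let $A_t=\max_{i\le t}M_i^2$. By Doob's inequality,
$$\mathbb E_QA_k\le\Lambda\,\mathbb E_PA_k\le4(\Lambda-1)^4 .$$
Also $\operatorname{Var}_Q(L_k\mid\mathcal F_i)\le(\Lambda-1/\Lambda)^2/4\le(\Lambda-1)^2$. Using orthogonality of martingale increments and exchanging the order of summation,
$$\mathbb E_QY_k^2\le\mathbb E_Q\sum_tA_{t-1}(\Delta L_t)^2=\mathbb E_Q\sum_i\Delta A_i\operatorname{Var}_Q(L_k\mid\mathcal F_i)\le4(\Lambda-1)^6 .$$
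Cauchy–Schwarz now gives $\operatorname{Var}_QT\ge(\Lambda-1)^{-6}$.

**Part 2.** The true probability of "yes" is $(1+\theta)/2$ under $P$ and $(1-\theta)/2$ under $Q$. Let $\tau$ be the number of pairs asked. Let $Z=1$ if the last pair is yes-yes, $Z=-1$ if it is no-no, and $Z=0$ otherwise. Consider
$$T=\tfrac12\big[1+Z(\alpha+\beta\tau)\big].$$
If every question has yes-probability $(1+x)/2$, then $\mathbb E[2T-1]$ equals the odd function
$$g_m(x)=x\sum_{n=1}^m(\alpha+\beta n)\Big(\frac{1-x^2}2\Big)^{n-1}.$$

Because the order is uniformly random, $\mathbb ET$ is symmetric in the $2m$ yes-probabilities. Its partial derivatives therefore coincide wherever those probabilities are equal. So $T$ is admissible if $g_m(\theta)=1$ and $g_m'(\theta)=0$.

As $m\to\infty$, $g_m$ and its derivative converge on $(-1,1)$. The limit of $g_m$ is $(x/\rho_x)(\alpha+\beta/\rho_x)$, where $\rho_x=(1+x^2)/2$. With $\rho=\rho_\theta$, the two limiting linear equations have the unique solution
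$$\alpha+\frac\beta\rho=\frac\rho\theta,\qquad\beta=\frac{\rho^2(1-\rho)}{\theta^3}.$$
The equations for finite $m$ are therefore solvable for large $m$, and their solutions converge to this one.

For either type, $\tau$ is a geometric variable with success probability $\rho$, truncated at $m$. Its mean and variance tend to $1/\rho$ and $(1-\rho)/\rho^2$, and $\Pr(Z=0)=(1-\rho)^m$. Hence both $\operatorname{Var}_PT$ and $\operatorname{Var}_QT$ converge to
$$\frac14\Big(\frac{\rho^2}{\theta^2}-1\Big)+\frac{\rho^2(1-\rho)^3}{4\theta^6}.$$
Since $\theta/\rho=\tanh(\varepsilon/2)$, the first term is $V_W$, and the sum is $V_{\rm pair}$. ∎
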